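# Solution Selection, Error Bound, and Sharp Convergence Exponents for an Accelerated Dual Averaging Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterates of the third accelerated proximal gradient method in Tseng's survey, applied to $h(Ax)+P(x)$ with $P$ closed convex and $h$ strongly convex and smooth on bounded sets. If minimizers exist, the iterates converge in norm to the one with the smallest value of the prox-function. Our main results determine the speed of this convergence when $h$ has a locally Lipschitz Hessian and the prox-function is half the squared Hilbert distance to a point. The Lipschitzian error bound implies the rate $O(k^{-1/3})$, and in infinite dimensions it implies no larger exponent. For the group lasso the rate is $O(k^{-2+\epsilon})$ for every $\epsilon>0$, without uniqueness or strict complementarity, and the exponent 2 cannot be increased.

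**Key words.** Accelerated proximal gradient method, dual averaging, error bound, group lasso, minimum-norm solution, bilevel optimization.

## 1 Introduction

Many regression and recovery problems have the form
$$\min_{x\in\mathcal E}\ F(x):=f(x)+P(x),\qquad f(x)=h(Ax),\tag{1}$$
with a smooth loss $h$ and a convex regularizer $P$. An example is the group lasso,
$$P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|_2,\qquad \omega_J>0,\tag{2}$$
where $\mathcal J$ partitions the coordinates. Tseng [17] describes three accelerated proximal gradient (APG) methods for (1). Each has objective error $O(1/k^2)$, and they coincide in the Euclidean case with $P\equiv0$. He also proves an error bound for the group lasso, and observes that its solution set $\bar{\mathcal X}$ can contain many points. Neither the objective error nor the error bound distinguishes between these points.

**Question 1:** Which solution does an APG method select?

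The third method, which is based on dual averaging, selects the minimizer $x^\dagger$ of its prox-function $\eta$ over $\bar{\mathcal X}$. The other two can miss this point on a lasso problem in three variables; see Section 2.

**Question 2:** How fast is the selected solution approached, and does the error bound determine the speed?

This is our main subject. Suppose that $\mathcal E$ is a Hilbert space, $\eta=\frac12\|\cdot-\hat x\|^2$, and $h$ has a locally Lipschitz Hessian. The error bound then yields $\|x^k-x^\dagger\|=O(k^{-1/3})$. An infinite-dimensional example with error bound constant 1 shows that the exponent is sharp. For the group lasso the sharp exponent is 2; see Section 3.

The closest earlier work is of three kinds. The first concerns convergence of accelerated iterates. Jang and Ryu [11] proved it for Nesterov's method, and Boţ, Fadili, and Nguyen [6] proved weak convergence for the first APG method (FISTA). These results do not identify the limit. Norm convergence of FISTA holds for affinely constrained quadratic problems [4] and fails in general [8].

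The second concerns implicit regularization. Linearized Bregman iteration [7] and mirror descent [9] select the $\eta$-minimal solution of a consistent linear system, because their accumulated gradients stay in the range of $A^*$. We use this observation too. In our setting, however, $P$ enters the subproblems with an unbounded weight, and a Lagrange multiplier for $x^\dagger$ need not exist.

The third adds a vanishing multiple of $\eta$ to the objective. Merchav, Sabach, and Teboulle [12] do this in FISTA, for more general $f$ and $\eta$ than ours. Under a Hölderian error bound, they obtain errors $O(k^{-\gamma})$ in $F$ and $O(k^{\gamma-2})$ in $\eta$, with $1<\gamma<2$. Their $O(k^{-2})$ rate in $F$ comes with no guarantee for $\eta$. Under the assumptions above, the unmodified third APG method keeps the error $O(k^{-2})$ in $F$. Its error in $\eta$ is $O(k^{-2/3})$ under the error bound and $O(k^{-2+\epsilon})$ for the group lasso.

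Throughout, $t_+=\max\{t,0\}$, applied componentwise. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the problem and on $\epsilon$, but not on $k$.

## 2 The Gradient Methods and Their Limits

We make three standing assumptions.

**A1.** $\mathcal E$ is a reflexive Banach space, $P$ is proper, lower semicontinuous (lsc), and convex, $\operatorname{dom}P$ is closed, and $\bar{\mathcal X}\ne\emptyset$.

**A2.** $A$ is a bounded linear mapping into a Hilbert space $\mathcal H$. On each bounded convex set, $h:\mathcal H\to\Re$ is strongly convex with Lipschitz gradient. The gradient $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}P$.

**A3.** $\eta$ is lsc and convex, and on $\operatorname{dom}P$ it is finite and strongly convex with modulus 1.

Then $Ax$ has a constant value $\bar y$ on $\bar{\mathcal X}$, and
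$$x^\dagger:=\arg\min_{x\in\bar{\mathcal X}}\eta(x)$$
is well defined. Let $\ell_F(x;y):=f(y)+\langle\nabla f(y),x-y\rangle+P(x)$. Set $a_{-1}=0$ and define $a_k>0$, $\theta_k$, and $T_k$ by
$$a_k^2-a_k=a_{k-1}^2,\qquad \theta_k=1/a_k,\qquad T_k=\sum_{i=0}^{k-1}a_i=a_{k-1}^2 .$$
We will use the elementary relations
$$\tfrac{k+2}2\le a_k\le k+1,\qquad k\theta_k\to2,\qquad \theta_{k+1}\le\theta_k\le2\theta_{k+1},\qquad \theta_k^2T_k=\tfrac{T_k}{T_{k+1}}=1-\theta_k .$$

The **third APG method** [16, 17], a variant of Nesterov's methods [13, 14], starts at $x^0=z^0=\arg\min_{\operatorname{dom}P}\eta$ and sets
$$\begin{aligned}y^k&=(1-\theta_k)x^k+\theta_kz^k,\\ z^{k+1}&=\arg\min_x\Big\{\sum_{i=0}^ka_i\ell_F(x;y^i)+L\eta(x)\Big\},\\ x^{k+1}&=(1-\theta_k)x^k+\theta_kz^{k+1}.\end{aligned}\tag{3}$$
Thus
$$x^k=\frac1{T_k}\sum_{i=1}^ka_{i-1}z^i\qquad\forall k\ge1.\tag{4}$$

**Theorem 1** *Under A1–A3, the sequences $\{x^k\},\{y^k\},\{z^k\}$ generated by (3) converge in norm to $x^\dagger$.*

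The proof is in Appendix A. It does not require $\eta$ to be differentiable. For instance, negative entropy on the simplex selects the maximum-entropy solution.

Some condition beyond smoothness and convexity of $f$ is needed. Take $f(x)=\frac12x_+^2$ on $\Re$, $P\equiv0$, $L=2$, and $\eta(x)=\frac12(x-1)^2$. Then $\{z^k\}$ is nonincreasing and $z^3<-0.1$, although $x^\dagger=0$.

We next compare (3) with the other methods in [17], in the Euclidean case. Each minimizes $\ell_F(x;y)+\frac1{2t}\|x-x^-\|^2$ once per iteration.

- The proximal gradient (PG) method obtains $x^{k+1}$ with $y=x^-=x^k$ and $t=1/L$.
- The first APG method [5] obtains $x^{k+1}$ with $y=x^-=x^k+\theta_k(a_{k-1}-1)(x^k-x^{k-1})$ and $t=1/L$, where $x^{-1}=x^0$.
- The second APG method [3] is (3), except that $z^{k+1}$ is obtained with $y=y^k$, $x^-=z^k$, and $t=a_k/L$.

**Proposition 1** *Let $F(x)=\frac12\|Ax-b\|_2^2+\|x\|_1$ and $\eta=\frac12\|\cdot\|_2^2$, with*
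$$A=\begin{pmatrix}1&1&1\\5&-1&2\end{pmatrix},\qquad b=\begin{pmatrix}2\\2\end{pmatrix},\qquad L\ge33 .$$
*Start each method at zero. For all $k\ge1$, the PG method and the first two APG methods satisfy $\|x^k-x^\dagger\|_2\ge1/(\sqrt6L)$. The third APG method satisfies $\|x^k-x^\dagger\|_2\ge1/(\sqrt6Lk^2)$.*

**Proof.** At $\bar x=(0,0,1)$ we have $\nabla f=-(1,1,1)$. Hence $\bar{\mathcal X}=\{(t,t,1-2t)\mid0\le t\le\frac12\}$ and $x^\dagger=\frac13(1,1,1)$. The vector $d=(1,1,-2)$ satisfies $Ad=0$ and $\langle d,x^\dagger\rangle=0$. All four methods give $x^1=(11,0,5)/L$, so $\langle d,x^1\rangle=1/L$. Also,
$$F(x^1)-\min F+\tfrac L2\|x^1-\bar x\|^2\le\ell_F(\bar x;0)-\min F+\tfrac L2=\tfrac L2-\tfrac52 .$$

By [17, (52), (55), (56)], $\|x^k-\bar x\|$ is nonincreasing for the PG method, and $T_k(F(x^k)-\min F)+\frac L2\|z^k-\bar x\|^2$ is nonincreasing for the first two APG methods. (For the first, $z^k$ is defined by (4).) So, for $k\ge1$, their iterates $x^k,z^k$ lie in the open unit ball about $\bar x$. The same holds for the third method by (5) and (6) in Appendix A, applied with $\bar x$ in place of $x^\dagger$. Indeed, in that notation $E_0=\frac12$ and $d_0>0$.

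Every subproblem solution $x^+$ therefore has a positive third coordinate. It has the form $x^+=x^--t(A^Tv+\xi)$ with $t>0$ and $\xi\in\partial\|x^+\|_1$, where $x^-=0$ for the third method. Since $\xi_3=1$, we have $\langle d,\xi\rangle\le0$, and hence $\langle d,x^+\rangle\ge\langle d,x^-\rangle$.

Induction now gives $\langle d,x^k\rangle\ge1/L$ for the PG method and the first two APG methods. For the third, $\langle d,z^k\rangle\ge0$, so (4) gives $\langle d,x^k\rangle\ge1/(LT_k)\ge1/(Lk^2)$. ■

## 3 Error Bound and Convergence Rate of the Iterates

In this section $\mathcal E$ is a Hilbert space, and we add one assumption.

**A4.** $h$ has a Lipschitz continuous Hessian near $\bar y$.

The least squares and logistic losses satisfy A2 and A4. Define the residual
$$R(x):=\arg\min_d\{\ell_F(x+d;x)+\tfrac12\|d\|^2\}.$$
The **EB condition** of [17] requires that each level $\zeta\ge\min F$ have constants $\kappa,\epsilon>0$ with
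$$\operatorname{dist}(x,\bar{\mathcal X})\le\kappa\|R(x)\|\qquad\text{if }F(x)\le\zeta\text{ and }\|R(x)\|\le\epsilon .$$
It implies $\operatorname{dist}(x^k,\bar{\mathcal X})=O(1/k)$. The motion along $\bar{\mathcal X}$ can be much slower.

**Theorem 2**

**(a)** *Assume A1–A4 and the EB condition, and let $\eta$ be Lipschitz on bounded subsets of $\operatorname{dom}P$. Then (3) satisfies*
$$\|x^k-x^\dagger\|+\|z^k-x^\dagger\|=O(k^{-1/3}),\qquad|\eta(x^k)-\eta(x^\dagger)|=O(k^{-2/3}).$$

**(b)** *For each $p>\frac13$ there is a problem on a separable Hilbert space that satisfies the assumptions of (a) and has*
$$\|x^k-x^\dagger\|\ge ck^{-p}\qquad\text{for all large }k.$$
*In this problem $f$ is quadratic, $P$ is an indicator function, $\eta=\frac12\|\cdot-\hat x\|^2$, and $L=1$. Moreover, $\operatorname{dist}(x,\bar{\mathcal X})=\|R(x)\|$ on $\operatorname{dom}P$.*

Parts (a) and (b) are proved in Appendices A and B. The exponent has an informal explanation. The accumulated gradients in (3) follow an inertial recursion with damping $1/k$, instead of the familiar $3/k$. Damping $\alpha/k$ with $\alpha<3$ is associated with the rate $k^{-2\alpha/3}$ [1, 2], and here that rate applies to a squared distance. Our Lyapunov function is modeled on those of [1, 2].

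The group lasso satisfies the EB condition [17, Theorem 2]. Its structure gives a far better rate than that condition alone can.

**Theorem 3** *Assume A1–A4, with $\mathcal E=\Re^n$ and $\mathcal H=\Re^m$ Euclidean, $P$ given by (2), and $\eta=\frac12\|\cdot-\hat x\|_2^2$. Then (3) satisfies*
$$\|x^k-x^\dagger\|_2=O(k^{-2+\epsilon})\qquad\forall\epsilon>0 .$$

The proof is in Appendix C. With $\hat x=0$, this is a rate of convergence to the minimum-norm solution of the linear or logistic group lasso. Proposition 1 shows that the exponent 2 cannot be increased. In particular, the linear convergence asked about in [17, Section 4] fails for the iterates $x^k$ of the third method.

Two questions remain open. Can $k^\epsilon$ in Theorem 3 be replaced by $\log k$? What is the best exponent under the EB condition in a fixed finite dimension? The example in Theorem 2(b) can be truncated to a finite-dimensional polyhedral problem with the same $L$ and $\kappa$, but the truncation reproduces only a prescribed finite number of iterations.

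## 4 Appendix A: Proofs of Theorems 1 and 2(a)

In all the appendices we divide $F$ by $L$, so that $L=1$. We also subtract a constant from $\eta$, so that $\eta(x^\dagger)=0$. Define
$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad\phi(x):=D(x,x^\dagger),$$
$$Q(x):=P(x)-P(x^\dagger)+\langle\nabla f(x^\dagger),x-x^\dagger\rangle .$$
Then $\phi\ge0$, $Q\ge0$, and $F-\min F=\phi+Q$. Let
$$r_k:=Az^k-\bar y,\qquad v_k:=Ax^k-\bar y,\qquad S_k:=T_kv_k=\sum_{i=1}^ka_{i-1}r_i,$$
$$w_k:=a_k\big(\nabla h(Ay^k)-\nabla h(\bar y)\big),\qquad W_k:=\sum_{i=0}^{k-1}w_i .$$
By (3), $z^k$ minimizes
$$\psi_k(x):=\langle W_k,Ax-\bar y\rangle+T_kQ(x)+\eta(x)$$
over $\operatorname{dom}P$. Since $\psi_k(x^\dagger)=0$, strong convexity gives
$$\Delta_k:=-\psi_k(z^k)\ge\tfrac12\|z^k-x^\dagger\|^2.\tag{5}$$
Finally, let
$$U_k:=T_k\phi(x^k),\qquad E_k:=U_k+\Delta_k,\qquad d_k:=T_kD(x^k,y^k)+a_kD(x^\dagger,y^k).$$

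Inequality (6) below is the usual estimate sequence inequality [13, 16] with its slack retained. Both (5) and (6) remain valid if $x^\dagger$ is replaced throughout by any other solution.

**Lemma 1** *For all $k\ge0$,*
$$E_{k+1}+a_kQ(z^{k+1})\le E_k-d_k .\tag{6}$$
*The iterates are bounded. For $k\ge1$ we have $F(x^k)-\min F\le E_0/T_k$ and*
$$d_k\ge c(\|r_k\|^2+\theta_kU_k),\qquad\|v_k\|\le C\theta_k\sqrt{U_k},\qquad\|w_k\|^2\le C(\|r_k\|^2+U_k)\le CE_k .\tag{7}$$
*If A4 holds and $\nabla^2h(\bar y)=I$, then, as $k\to\infty$,*
$$\begin{gathered}T_k\|v_k\|^2=(2+O(\theta_k))U_k,\qquad w_k=r_k+\theta_kS_k+O(\theta_kE_k),\\ d_k=(1+O(\theta_k))\big(\tfrac12\|r_k\|^2+\theta_kU_k\big).\end{gathered}\tag{8}$$

**Proof.** Strong convexity of $\psi_k$ gives
$$-\Delta_{k+1}\ge-\Delta_k+\tfrac12\|z^{k+1}-z^k\|^2+\langle w_k,r_{k+1}\rangle+a_kQ(z^{k+1}).$$
Let $l:=\phi-D(\cdot,y^k)$ be the linearization of $\phi$ at $y^k$. Since $x^{k+1}-y^k=\theta_k(z^{k+1}-z^k)$,
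$$\begin{aligned}U_{k+1}&\le T_kl(x^k)+a_kl(z^{k+1})+\tfrac12\|z^{k+1}-z^k\|^2\\&=U_k-d_k+\langle w_k,r_{k+1}\rangle+\tfrac12\|z^{k+1}-z^k\|^2 .\end{aligned}$$
Combining these proves (6). Boundedness follows from (4)–(6). Summing (6) and using $T_kQ(x^k)\le\sum_{i<k}a_iQ(z^{i+1})$ gives the bound on $F(x^k)$.

We have $Ay^k-\bar y=\theta_k(r_k+\theta_kS_k)$ and $Ay^k-Ax^k=\theta_k(r_k-v_k)$. Expanding the squares yields
$$T_k\|Ax^k-Ay^k\|^2+a_k\|Ay^k-\bar y\|^2=\|r_k\|^2+\theta_kT_k\|v_k\|^2 .$$
On bounded sets, $D(x,y)$ lies between two positive multiples of $\|Ax-Ay\|^2$, and $\nabla h$ is Lipschitz. Together with (5), this proves (7). Both $Ax^k$ and $Ay^k$ are within $O(\theta_k\sqrt{E_k})$ of $\bar y$, so Taylor's theorem gives (8). ■

Under A4 we may, and will, assume $\nabla^2h(\bar y)=I$. This is achieved by replacing $A$ with $\nabla^2h(\bar y)^{1/2}A$ and changing $h$ so that $f$ is unchanged.

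**Proof of Theorem 1.** For $k\ge1$, define
$$H_k:=\frac1{T_k}\sum_{i=1}^ka_{i-1}\eta(z^i),\quad M_k:=\langle W_k,v_k\rangle+H_k,\quad N_k:=\frac{\|W_k\|^2}{2T_k},\quad\delta_k:=(-\eta(x^k))_+ .$$
By convexity, $H_k\ge\eta(x^k)\ge-\delta_k$. Every weak cluster point of the bounded sequence $\{x^k\}$ lies in $\bar{\mathcal X}$, and $\eta$ is weakly lsc. Hence $\delta_k\to0$.

We have $v_{k+1}=(1-\theta_k)v_k+\theta_kr_{k+1}$, and $Q\ge0$ gives $\langle W_{k+1},r_{k+1}\rangle+\eta(z^{k+1})\le-\Delta_{k+1}$. Therefore
$$M_{k+1}\le(1-\theta_k)\big(M_k+\langle w_k,v_k\rangle\big)-\theta_k\Delta_{k+1}.\tag{9}$$
Expanding $\|W_k+w_k\|^2$ gives
$$N_{k+1}=(1-\theta_k)N_k+\theta_k^2\langle W_k,w_k\rangle+\tfrac12\theta_k^2\|w_k\|^2 .\tag{10}$$
By (7) and $\theta_k\|W_k\|\le\sqrt{2N_k}$,
$$|\langle w_k,v_k\rangle|+\theta_k\|w_k\|^2\le Cd_k,\qquad\theta_k^2|\langle W_k,w_k\rangle|\le\tfrac12\theta_kN_k+Cd_k,$$
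$$-M_k\le\delta_k+\tfrac12N_k+CU_k .$$
Thus $M_k+N_k$ is bounded below, and adding (9) and (10) gives
$$M_{k+1}+N_{k+1}\le M_k+N_k-\theta_k\Delta_{k+1}+\theta_k\delta_k+Cd_k .$$
By (6) and (7), both $\sum d_k$ and $\sum\theta_kU_{k+1}$ are finite. Consequently
$$\sum_{k=1}^n\theta_kE_{k+1}\le C+\sum_{k=1}^n\theta_k\delta_k\qquad\forall n .$$
Since $\sum\theta_k=\infty$, $\delta_k\to0$, and $\{E_k\}$ is nonincreasing, it follows that $E_k\to0$. Now (5), (4), and (3) prove the theorem. ■

**Proof of Theorem 2(a).** Let $x\in\operatorname{dom}P$ and $d=R(x)$. Strong convexity of the problem defining $R(x)$ gives $\ell_F(x+d;x)\le F(x)-\|d\|^2$. Hence
$$F(x+td)\le F(x)-\big(t-\tfrac L2t^2\big)\|d\|^2\qquad\forall t\in[0,1].$$
For any value of $L$, and thus before our rescaling, this shows $\|R(x)\|^2\le C(F(x)-\min F)$. The EB condition now gives $\operatorname{dist}(x^k,\bar{\mathcal X})=O(1/k)$. Since $\eta\ge0$ on $\bar{\mathcal X}$ and $\eta$ is Lipschitz on bounded subsets of $\operatorname{dom}P$, we obtain $\delta_k=O(1/k)$.

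Let $k$ be large, and put
$$G_k:=E_k+N_k,\qquad\Lambda_k:=E_k+\tfrac13(M_k+\theta_{k-1}\Delta_k)+\tfrac29N_k .$$
By (8), $|\langle W_k,v_k\rangle|\le(2+o(1))\sqrt{U_kN_k}$. The quadratic form $s^2-\frac23st+\frac29t^2$ is positive definite, so
$$\Lambda_k\ge cG_k+\tfrac13H_k\ge cG_k-\tfrac13\delta_k .\tag{11}$$
By (6)–(8),
$$\begin{aligned}E_{k+1}&\le E_k-\theta_kU_k-\tfrac14\|r_k\|^2+O(\theta_k^2G_k),\\ (1-\theta_k)\langle w_k,v_k\rangle&=2\theta_kU_k+O\big(\theta_k\|r_k\|\sqrt{G_k}+\theta_k^2G_k\big),\\ \theta_k^2\langle W_k,w_k\rangle+\tfrac12\theta_k^2\|w_k\|^2&=\theta_k(M_k-H_k)+O\big(\theta_k\|r_k\|\sqrt{G_k}+\theta_k^2G_k\big).\end{aligned}$$
Combine these with (9) and (10), and use $C\theta_k\|r_k\|\sqrt{G_k}\le\frac14\|r_k\|^2+C^2\theta_k^2G_k$ and $\theta_{k-1}\ge\theta_k$. The result is
$$\begin{aligned}\Lambda_{k+1}-\Lambda_k&\le-\tfrac{\theta_k}3\big(E_k+\tfrac13M_k+\tfrac23H_k+\tfrac23N_k\big)+C\theta_k^2G_k\\&\le-\tfrac{\theta_k}3\Lambda_k+\theta_k\delta_k+C\theta_k^2G_k .\end{aligned}$$
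By (11), $\Lambda_{k+1}\le(1-\theta_k/3+C\theta_k^2)\Lambda_k+C\theta_k\delta_k$. Since $T_k/T_{k+1}=1-\theta_k$, this gives
$$T_{k+1}^{1/3}(\Lambda_{k+1})_+\le(1+C\theta_k^2)\,T_k^{1/3}(\Lambda_k)_++C\theta_k^{1/3}\delta_k .$$
Both $\sum\theta_k^2$ and $\sum\theta_k^{1/3}\delta_k$ are finite, so $\Lambda_k\le Ck^{-2/3}$. Then (11) yields $E_k=O(k^{-2/3})$ and $-\delta_k\le\eta(x^k)\le H_k\le Ck^{-2/3}$. The distance estimates follow from (5) and (4). ■

## 5 Appendix B: A Proof of Theorem 2(b)

We prescribe a trajectory and then build a convex set that produces it. The idea of generating a convex set from a curve that keeps turning into new dimensions goes back to Hundal [10]. Apart from $a_k,\theta_k,T_k$, the notation is local to this appendix.

**Step 1: a scalar function.** Choose $\gamma\in[\frac12,\frac23)$ with $1-\gamma\le p$. Choose $\beta>0$ so large that
$$\lambda^2:=\frac{(2-3\gamma)\beta-\gamma^2(2-\gamma)}{1-\gamma}$$
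is positive, and take $\lambda>0$. Define
$$\Gamma(\tau):=e^{\gamma\tau-\beta\tau^2/2},\qquad K(\tau):=e^{-\tau-\beta\tau^2/2}\big(\beta-(\gamma-\beta\tau)^2\big),$$
$$\Phi_0(\tau):=-e^{-2\tau}\Gamma''(\tau)-\lambda^2e^{(\gamma-1)\tau}=e^{(\gamma-1)\tau}\big(K(\tau)-\lambda^2\big).$$
Direct calculation gives
$$\Phi_0(0)=\frac{(2\gamma-1)\beta+\gamma^2}{1-\gamma}>0,\qquad\Phi_0'(0)=0 .$$
The set where $K>0$ is a bounded interval, on which $(\log K)''<0$. The function $t\mapsto\log(e^t-\lambda^2)$ is concave with positive derivative. Hence $\{\Phi_0>0\}$ is a bounded interval on which $(\log\Phi_0)''<0$. It follows that
$$\Phi_0''(0)<0,\qquad\sup_{|\tau|\ge\tau_0}\Phi_0(\tau)<\Phi_0(0)\quad\forall\tau_0>0.\tag{12}$$

**Step 2: the tail of the trajectory.** Let $Y(\sigma)\in L^2(\Re)$ be the function $t\mapsto(2\beta/\pi)^{1/4}e^{-\beta(t-\sigma)^2}$. Then $\langle Y(\sigma),Y(\sigma')\rangle=e^{-\beta(\sigma-\sigma')^2/2}$. With a real parameter $\alpha$ to be chosen, set
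$$q_k:=a_k^\gamma Y(\log a_k),\qquad S_k:=a_{k-1}(q_{k-1}-q_k),$$
$$u_k:=\frac{S_k-S_{k-1}}{a_{k-1}},\qquad s_k:=\tfrac\lambda2a_k^{\gamma-1}(1+\alpha\theta_k).$$
We claim that $\alpha$ and $n\ge2$ can be chosen so that, for all $j,k>n$, we have $s_k>0$ and
$$\max\{0,\ \langle q_k,u_j\rangle-s_ks_j\}\le\langle q_k,u_k\rangle-s_k^2 .\tag{13}$$

For small $\vartheta$, let $l_1=-\frac12\log(1-\vartheta)$ and $l_2=-\frac12\log(1-\vartheta/\sqrt{1-\vartheta})$. At $\vartheta=\theta_j$ these equal $\log(a_j/a_{j-1})$ and $\log(a_{j-1}/a_{j-2})$. Define
$$\Xi(\vartheta,\tau):=\frac{4e^{-2\tau}}{\vartheta^2}\Big[\Gamma(\tau-l_1)-\Gamma(\tau)+e^{-l_2}\big(\Gamma(\tau-l_1)-\Gamma(\tau-l_1-l_2)\big)\Big].$$
We have $l_1=\vartheta/2+O(\vartheta^2)$ and $l_2e^{-l_2}=l_1+O(\vartheta^3)$. Taylor expansion about $\tau-l_1$ shows that $\Xi$ extends analytically to $\vartheta=0$, with
$$\Xi(\vartheta,\tau)=-e^{-2\tau}\Gamma''(\tau)+O(\vartheta).\tag{14}$$
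The remainder is uniform in $\tau$, because $e^{-2\tau}$ times any derivative of $\Gamma$ is bounded.

Put $\tau=\log(a_j/a_k)$. Then $\langle q_k,q_j\rangle=a_k^{2\gamma}\Gamma(\tau)$ and $\theta_j=\theta_ke^{-\tau}$. Hence
$$\langle q_k,u_j\rangle-s_ks_j=\tfrac14a_k^{2\gamma-2}\Phi(\theta_k,\tau),$$
where
$$\Phi(\theta,\tau):=\Xi(\theta e^{-\tau},\tau)-\lambda^2e^{(\gamma-1)\tau}(1+\alpha\theta)(1+\alpha\theta e^{-\tau}).$$
We have $\Phi(0,\cdot)=\Phi_0$. The derivative $\partial_\theta\partial_\tau\Phi(0,0)$ is affine in $\alpha$ with slope $\lambda^2(3-2\gamma)\ne0$. Choose $\alpha$ to make it zero, so that $\partial_\tau\Phi(\theta,0)=O(\theta^2)$.

By (12), there is a $\tau_0>0$ such that, for small $\theta$ and $|\tau|\le\tau_0$,
$$\Phi(\theta,\tau)-\Phi(\theta,0)\le C\theta^2|\tau|-c\tau^2 .$$
If $j\ne k$, then $|\tau|\ge\theta_k/4$. So the right side is negative at $\theta=\theta_k$ for large $k$.

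Now suppose $|\tau|\ge\tau_0$. Since $\lambda^2e^{(\gamma-1)\tau}\le C-\Phi_0(\tau)$, (14) gives, uniformly in $j,k>n$,
$$\Phi(\theta_k,\tau)\le(1-C_1\theta_n)\Phi_0(\tau)+C_2\theta_n$$
for some constants $C_1,C_2$. By (12), for large $n$ this is less than $\Phi(\theta_k,0)=\Phi_0(0)+O(\theta_n)$, which is positive. This proves (13).

**Step 3: the initial iterations.** Let $\mathcal H=L^2(\Re)\oplus\Re e$, where $e$ is a new unit vector, and let $\mathcal E=\mathcal H\times\Re$. For $\mu>0$, define
$$z^k=(\tilde u_k,\tilde s_k):=\begin{cases}(S_n/T_n+\mu e,\ 0)&\text{if }0\le k\le n,\\(u_k,s_k)&\text{if }k>n,\end{cases}\qquad\tilde S_k:=\sum_{i=1}^ka_{i-1}\tilde u_i .$$
Then $\tilde S_k=S_k+\mu T_ne$ for $k\ge n$. Define $\tilde q_k$ for all $k\ge0$ by
$$\tilde q_{k+1}=\tilde q_k-\theta_k\tilde S_{k+1},\qquad\tilde q_n=q_n+\tfrac12\theta_nT_n\mu e .$$
Write $\tilde q_k=q_k'+\mu\xi_ke$, where $q'_k\in L^2(\Re)$ and $\xi_k$ are independent of $\mu$. The sequence $\{\xi_k\}$ decreases, and $\xi_n>0>\xi_{n+1}$. Moreover, $q'_k=q_k$ for $k\ge n$, and $q'_k\in\operatorname{span}\{q_{n-1},q_n\}$ for $k\le n$.

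Let $\mathcal C$ be the closed convex hull of all the $z^k$ and the ray $\{0\}\times[0,\infty)$. We show that, for large $\mu$, each $z^k$ maximizes
$$(u,s)\mapsto\langle\tilde q_k,u\rangle-\tilde s_ks\tag{15}$$
over $\mathcal C$. Since $\Gamma$ is bounded, $\langle q_i,q_j\rangle$ is bounded in $j$ for each fixed $i$.

- If $k>n$, then (13) handles the ray and the points $z^j$ with $j>n$. The value at $z^0=\dots=z^n$ is at most $C+\mu^2\xi_{n+1}$, which is negative for large $\mu$.
- If $k\le n$, the value at $z^0=\dots=z^n$ is at least $\mu^2\xi_n-C$. On the ray and at the points $z^j$ with $j>n$, it is at most $C$.

Here $C$ is independent of $j$, $k$, and $\mu$, so a single $\mu$ works for all $k$.

**Step 4: the problem.** Let $P$ be the indicator function of $\mathcal C$, and let
$$f(u,s)=\tfrac12\|u\|^2,\qquad p_k:=\tilde q_k+\tilde u_k,\qquad\hat x=(p_0,0).$$
Since $z^k$ maximizes (15), it is the projection of $(p_k,0)$ onto $\mathcal C$. Also,
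$$p_{k+1}=p_k-(\tilde u_k+\theta_k\tilde S_k).$$
If $x^k$ and $y^k$ are formed from $\{z^k\}$ as in (3), then $a_k\nabla f(y^k)=(\tilde u_k+\theta_k\tilde S_k,0)$. Thus $(p_k,0)=\hat x-\sum_{i<k}a_i\nabla f(y^i)$, and $\{z^k\}$ is the sequence generated by (3).

The set $\mathcal C$ lies in $\{s\ge0\}$ and contains the ray. Hence $\bar{\mathcal X}$ is the ray, and $x^\dagger=0$. For $x=(u,s)\in\mathcal C$ we have $R(x)=(-u,0)$, so $\|R(x)\|=\operatorname{dist}(x,\bar{\mathcal X})$. Finally, (4) gives, for large $k$,
$$\|x^k-x^\dagger\|\ge\frac1{T_k}\sum_{i=n+1}^ka_{i-1}s_i\ge ck^{\gamma-1}\ge ck^{-p}.\qquad\blacksquare$$

## 6 Appendix C: A Proof of Theorem 3

We return to the notation of Appendix A and fix $0<\epsilon<\frac13$. Our normalizations give $\nabla^2f(x^\dagger)=A^TA$, so $\|A\|\le1$. Since $E_k\to0$, (7) implies
$$\rho_k:=(1+\|W_k\|)/k\to0 .$$
All estimates below are for large $k$.

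**Step 1: a polyhedral approximation.** Let $g=\nabla f(x^\dagger)$. Optimality gives $\|g_J\|\le\omega_J$ and
$$Q(x)=\sum_JQ_J(x_J),\qquad Q_J(x_J):=\omega_J\|x_J\|+\langle g_J,x_J\rangle\ge0 .$$
Let $\mathcal I=\{J\mid\|g_J\|=\omega_J\}$, and put $e_J=-g_J/\omega_J$ for $J\in\mathcal I$. Define an isometry $\iota:\Re^{\mathcal I}\to\Re^n$ by $(\iota t)_J=t_Je_J$ for $J\in\mathcal I$ and $(\iota t)_J=0$ otherwise. Let $B=A\iota$, with columns $b_J$, and let $\hat t=\iota^T\hat x$. Then
$$\bar{\mathcal X}=\iota\{t\ge0\mid Bt=\bar y\}.$$
Write $x^\dagger=\iota t^\dagger$.

Let $p=\hat x-A^TW_k$, so that $\|p\|=o(k)$. The block $z^k_J$ is obtained from $p_J-T_kg_J$ by block soft thresholding at level $\lambda=T_k\omega_J$. It is zero for $J\notin\mathcal I$. For $J\in\mathcal I$,
$$z_J^k=\big(\|p_J+\lambda e_J\|-\lambda\big)_+\frac{p_J+\lambda e_J}{\|p_J+\lambda e_J\|}=\langle p_J,e_J\rangle_+\,e_J+O(\|p\|^2/\lambda).$$
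Consequently
$$z^k=\iota t^k+O(\rho_k^2),\qquad t^k:=(\hat t-B^TW_k)_+ .\tag{16}$$
In particular, $t^k\to t^\dagger$.

Consider the mapping $y\mapsto\arg\min\{\|t-\hat t\|\mid t\ge0,\ Bt=y\}$. By the optimality conditions, its graph consists of the pairs $(Bt,t)$ with $t=(\hat t-B^TW)_+$ for some $W$. This graph is a finite union of convex polyhedra, and any such mapping is locally upper Lipschitz at every point [15]. Its value at $\bar y$ is $t^\dagger$, so $\|t^k-t^\dagger\|\le C\|Bt^k-\bar y\|$. By (16),
$$\|z^k-x^\dagger\|\le C(\|r_k\|+\rho_k^2).\tag{17}$$

**Step 2: decay of $E_k$.** Let $\xi\in\partial Q(z^k)$ be the subgradient in the optimality condition for $z^k$. Since $\langle\xi,z^k\rangle=Q(z^k)$ and $Q(x^\dagger)=0$,
$$\Delta_k=\tfrac12\|z^k-x^\dagger\|^2-T_k\langle\xi,x^\dagger\rangle .$$
If $x_J^\dagger\ne0$, then $z_J^k\ne0$, and
$$-\langle\xi_J,x^\dagger_J\rangle=\frac{\|x^\dagger_J\|}{\|z^k_J\|}Q_J(z_J^k)=(1+o(1))Q_J(z^k_J).$$
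Put $\tilde E_k:=E_k+a_{k-1}Q(z^k)$. By (17),
$$\tilde E_k\le U_k+(1+o(1))T_kQ(z^k)+C\|r_k\|^2+C\rho_k^4 .$$
Using (8) and $\theta_kT_k\le a_{k-1}$, we obtain
$$\theta_k\tilde E_k\le(1+o(1))\big(d_k+a_{k-1}Q(z^k)\big)+C\theta_k\rho_k^4 .$$
By (6), $d_k+a_{k-1}Q(z^k)\le\tilde E_k-\tilde E_{k+1}$. Hence
$$\tilde E_{k+1}\le\Big(1-\frac{2-o(1)}k\Big)\tilde E_k+\frac{C\rho_k^4}k .\tag{18}$$

Let $m_k:=\max\{1,\max_{1\le i\le k}i^{2-2\epsilon}\tilde E_i\}$. By (7), $\rho_k^2\le Cm_kk^{2\epsilon-2}$. Since $\rho_k\to0$, we have $\rho_k^4=o(1)\,m_kk^{2\epsilon-2}$, and (18) gives
$$\tilde E_{k+1}\le m_kk^{2\epsilon-2}\Big(1-\frac{2-2\epsilon}k\Big)\le m_k(k+1)^{2\epsilon-2}.$$
Thus $m_k$ is eventually constant. Using (7) again,
$$E_k+\rho_k^2=O(k^{2\epsilon-2}),\qquad\|w_k\|=O(k^{\epsilon-1}),\qquad\|W_k\|+\|S_k\|=O(k^\epsilon).\tag{19}$$
This gives $\|z^k-x^\dagger\|=O(k^{\epsilon-1})$. The remaining steps gain another factor $1/k$ for the average (4).

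**Step 3: the one-sided terms.** The multiplier set
$$\mathcal W:=\{W\mid(\hat t-B^TW)_+=t^\dagger\}$$
is a nonempty convex polyhedron. Choose $W^\circ$ in its relative interior, and let $t^\circ=\hat t-B^TW^\circ$. Partition $\mathcal I$ into $\mathcal I_+,\mathcal I_0,\mathcal I_-$ according to the sign of $t^\circ_J$. Define
$$\nu_k:=k^{2\epsilon-2}+\sum_{J\in\mathcal I_-}t_J^k .$$

Let $q=B^T(W^\circ-W_k)$. Then $t^k=(t^\circ+q)_+$ and $t^\dagger=t^\circ_+$. So each product $q_J(t^k_J-t_J^\dagger)$ is nonnegative, and for $J\in\mathcal I_-$ it is at least $|t^\circ_J|t^k_J$. By (16) and (19),
$$\sum_{J\in\mathcal I_-}|t_J^\circ|t_J^k\le\langle W^\circ-W_k,B(t^k-t^\dagger)\rangle=\langle W^\circ-W_k,r_k\rangle+O(k^{3\epsilon-2}).$$
Since $a_{i-1}r_i=S_i-S_{i-1}$, summation by parts and (19) give
$$\sum_{i=1}^ka_{i-1}\langle W^\circ-W_i,r_i\rangle=\langle W^\circ-W_k,S_k\rangle+\sum_{i=1}^{k-1}\langle w_i,S_i\rangle=O(k^{2\epsilon}).$$
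Therefore
$$\sum_{i=1}^ki\,\nu_i=O(k^{3\epsilon}).\tag{20}$$

**Step 4: a stable recursion for the other terms.** Let $\Pi$ be the orthogonal projection onto $\mathcal M:=\operatorname{span}\{b_J\mid J\in\mathcal I_+\cup\mathcal I_0\}$, and let
$$\Psi(V):=\tfrac12\sum_{J\in\mathcal I_+}\langle b_J,V\rangle^2+\tfrac12\sum_{J\in\mathcal I_0}(-\langle b_J,V\rangle)_+^2 .$$
This function is convex and positively homogeneous of degree 2. Its gradient is 1-Lipschitz, because $\|B\|\le1$.

If $\Psi(V)=0$, then $W^\circ+sV\in\mathcal W$ for small $s>0$. The constraints indexed by $\mathcal I_0$ are active at a relative interior point of $\mathcal W$, and hence on all of $\mathcal W$. It follows that $V\perp\mathcal M$. Thus $\Psi(V)\ge c\|V\|^2$ on $\mathcal M$.

Put $V_k=\Pi(W_k-W^\circ)$ and $Z_k=\theta_k\Pi S_k$. Since $t_J^k>0$ for $J\in\mathcal I_+$, (16) and (19) yield
$$r_k=-\nabla\Psi(V_k)+O(\nu_k),\qquad\|z^k-x^\dagger\|\le C(\|V_k\|+\nu_k).\tag{21}$$
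Define a Lipschitz, positively homogeneous mapping $\Theta$ of $\mathcal M\times\mathcal M$ into itself by
$$\Theta(V,Z)=(V',Z'),\qquad V'=V-\nabla\Psi(V)+Z,\qquad Z'=Z-\nabla\Psi(V').$$
By (8), (19), (21), and $S_{k+1}=S_k+a_kr_{k+1}$, the pair $\zeta_k=(V_k,Z_k)$ satisfies
$$\zeta_{k+1}=\Theta(\zeta_k)+O\big(\|\zeta_k\|/k+\nu_k+\nu_{k+1}\big).\tag{22}$$

Every convex function with 1-Lipschitz gradient satisfies
$$\Psi(V')\le\Psi(V)+\langle\nabla\Psi(V'),V'-V\rangle-\tfrac12\|\nabla\Psi(V')-\nabla\Psi(V)\|^2 .$$
Substituting the definition of $\Theta$ gives
$$\Psi(V')+\tfrac12\|Z'\|^2\le\Psi(V)+\tfrac12\|Z\|^2-\tfrac12\|\nabla\Psi(V)\|^2 .$$
Hence $\nabla\Psi(V)\to0$ along every orbit of $\Theta$. Since $\langle\nabla\Psi(V),V\rangle=2\Psi(V)\ge2c\|V\|^2$, we get $V\to0$, and then $Z=V'-V+\nabla\Psi(V)\to0$.

So $\Psi(V)+\frac12\|Z\|^2$ decreases to zero along every orbit. By Dini's theorem, it does so uniformly over starting points on the unit sphere. Homogeneity then gives an integer $N$ with $\|\Theta^N(\zeta)\|\le\frac14\|\zeta\|$ for all $\zeta$.

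Applying (22) $N$ times, we obtain for large $k$
$$(k+N)\|\zeta_{k+N}\|\le\tfrac12k\|\zeta_k\|+C\sum_{i=k}^{k+N}i\,\nu_i .$$
Summing and using (20) gives $\sum_{i\le k}i\|\zeta_i\|=O(k^{3\epsilon})$. Finally, (4) and (21) yield
$$\|x^k-x^\dagger\|\le\frac C{k^2}\Big(1+\sum_{i=1}^ki\,(\|\zeta_i\|+\nu_i)\Big)=O(k^{3\epsilon-2}).$$
Since $\epsilon$ is arbitrary, the theorem follows. ■
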